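# Newton Directions Cannot Be Accelerated and Can Barely Be Compressed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the COMRADE algorithm of Ghosh, Maity and Mazumdar, workers send Newton directions and the center never sees a gradient. We ask what the best possible center can do with such messages. For objectives with condition number $\kappa$, we show that reaching relative error $\epsilon$ in high dimension takes $(\frac14+o(1))\kappa^2\log(1/\epsilon)$ rounds. Gradient messages of the same length need only $O(\sqrt\kappa\log(1/\epsilon))$. The lower bound holds for randomized centers with any number of workers, and COMRADE with a constant step size attains it, including the factor $\frac14$. We also find the exact combinations of compression and Byzantine corruption under which COMRADE converges globally. Finally, if the workers drop slightly more than a $4/\kappa$ fraction of the coordinates, namely the smallest ones, every deterministic center needs exponentially many messages.

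## 1 Introduction

Communication often limits distributed learning, so many algorithms allow each worker one $d$-dimensional vector per round. That vector is usually a gradient. Second order methods such as GIANT [2] collect a gradient and then a Newton direction. Ghosh, Maity and Mazumdar [1] proposed to skip the gradient. In their algorithm, COMRADE, a worker sends only its inverse Hessian times its gradient, possibly compressed. The center discards the longest messages and averages the rest.

Near the optimum a Newton direction is an excellent message, and for a quadratic it gives away the minimizer. Far from the optimum its value is less clear. Damped Newton steps have a worst-case guarantee of order $\kappa^2$ rounds, but the center could add momentum, search along lines, randomize, or send different points to different workers. This raises a question about the message itself:

> *How many rounds does the best center need if it receives Newton directions in place of gradients?*

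**Our Contributions:** We answer this question in the case most favorable to the center, where all honest workers hold the entire objective. Theorem 1 shows that the optimal dimension-free relative error after $T$ rounds lies between

$$\Big(1-\frac{4+O(\kappa^{-1/6})}{\kappa^2}\Big)^T\qquad\text{and}\qquad\Big(1-\frac{4}{(\kappa+1)^2}\Big)^T .$$

For deterministic centers, the order $\kappa^2$ persists on the regularized linear models studied in [1] (Theorem 2). If the dimension and the Lipschitz constant of the Hessian are polynomially bounded, a randomized center still cannot beat unaccelerated gradient descent (Theorem 3).

We then add Byzantine workers and compression. Conditioning, compression and corruption each determine an angle, and COMRADE has a global guarantee exactly when the three angles sum to less than $\pi/2$ (Theorem 4). For top-$k$ sparsification, no deterministic center can go much past this threshold (Theorem 5).

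The main difficulty is that the messages contain no noise. They must be the exact Newton directions of a single convex function, and no quadratic can serve as a hard instance.

**Related Work:** *Second order methods:* Karimireddy, Stich and Jaggi [4] prove the rate $1-1/\kappa^2$ for damped Newton. With exact line search, the constant $4$ follows from de Klerk, Glineur and Taylor [5]. Our upper bound is a simple fixed-step version of these results, and the new part is the lower bound. The lower bounds of [6, 7] concern an oracle that returns the gradient and the Hessian separately. They therefore cannot exceed the accelerated rate $\sqrt\kappa\log(1/\epsilon)$ [3]. We know of no earlier bound beyond that rate for all algorithms that use Newton directions.

*Inexact directions:* A rescaled Newton direction is a gradient with relative error $(\kappa-1)/(\kappa+1)$. Knyazev and Lashuk [8] show that adversarial preconditioners reduce conjugate gradients to steepest descent. We borrow their idea of making each new direction conjugate to the earlier ones. Vasin and Gasnikov [9] use potential theory to prove lower bounds under relative error, with a quadratic objective and a linear error field. In both works the perturbation is chosen separately from the objective. Theorem 2 uses an argument of the second type and realizes the error field through the curvature of convex losses. Theorem 1 needs a different construction, because a randomized center probes open sets, on which the gradient determines the Hessian.

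**Organization:** Section 2 sets up the model. Section 3 treats exact messages, Section 4 adds Byzantine workers and compression, and Section 5 treats top-$k$ sparsification with an arbitrary center. All proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the operator norm. The symbols $C,C_1,\kappa_0$ denote universal constants, and $C$ may change from line to line. We identify $\mathbb C$ with $\mathbb R^2$.

## 2 Problem Formulation

Let $\mathcal F_\kappa$ be the class of functions $f:\mathbb R^d\to\mathbb R$ with $I\preceq\nabla^2f\preceq\kappa I$ and a Lipschitz Hessian. Its Lipschitz constant $L$ is unrestricted unless we say otherwise. Let $\mathcal G_\kappa\subset\mathcal F_\kappa$ consist of the objectives of the form used in [1],

$$f(w)=\frac1n\sum_{j=1}^n\ell_j(w^\top x_j)+\frac12\|w\|^2,\qquad \ell_j\text{ convex}.$$

Write $w^*$ for the minimizer, $f^*=f(w^*)$, and $p(w)=\nabla^2f(w)^{-1}\nabla f(w)$. The *relative error* of a point is

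$$\operatorname{err}(w)=\frac{f(w)-f^*}{f(0)-f^*}.$$

There are $m$ workers, and every honest worker holds $f$. This removes the sampling error of [1].

**Definition 1.** In each of $T$ rounds, a *center* sends a point $w$ of its choice to each worker and receives $p(w)$. It then outputs a point $\hat w$. It knows $\kappa$ and has unlimited memory and computation.

COMRADE starts from $w_0=0$ and broadcasts $w_t$. It averages the $(1-\beta)m$ shortest replies to obtain $\hat p_t$, and sets $w_{t+1}=w_t-\gamma\hat p_t$.

Since $(\nabla^2f-I)(\kappa I-\nabla^2f)\succeq0$, the gradient $g$ and the Newton direction $p$ at any point satisfy

$$(\kappa+1)\langle g,p\rangle\ge\|g\|^2+\kappa\|p\|^2. \tag{1}$$

## 3 Newton Directions Cannot Be Accelerated

In this section all workers are honest and nothing is compressed. Our hard function is nearly a quadratic. Around each member of a chain of subspaces $V_0\subset V_1\subset\cdots$, we alter its curvature in the transverse directions so that a full Newton step lands in the next subspace. Each round then uncovers only one new dimension.

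### 3.1 Theoretical Guarantee

**Theorem 1.** *(a) For every $f\in\mathcal F_\kappa$, COMRADE with $\gamma=2/(\kappa+1)$ satisfies $\operatorname{err}(w_T)\le(1-4/(\kappa+1)^2)^T$.*

*(b) Let $\kappa\ge\kappa_0$ and $d\ge(m+1)T+2$. For every deterministic center there is an $f\in\mathcal F_\kappa$ with*

$$\operatorname{err}(\hat w)\ge\Big(1-\frac{4+C\kappa^{-1/6}}{\kappa^2}\Big)^T. \tag{2}$$

*(c) Let $\kappa\ge\kappa_0$, and let $d$ be sufficiently large in terms of $\kappa,m,T$. For every randomized center there is an $f\in\mathcal F_\kappa$ such that (2) holds with probability at least $0.9$.*

**Remark 1.** Parts (b) and (c) remain true if the workers also report $f(w)$ and the Newton decrement. Line searches therefore do not help.

**Theorem 2.** *Let $\kappa\ge\kappa_0$ and $d\ge mT+1+2(T+1)^2$. For every deterministic center there is an $f\in\mathcal G_\kappa$ with $\operatorname{err}(\hat w)\ge(1-C/\kappa^2)^T$.*

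**Remark 2.** Newton's method converges quadratically near $w^*$, so in any such bound $L$ must grow with $T$. Theorems 1 and 2 do not control this growth, and the dimension in Theorem 1(c) is enormous. The next result shows that a gap between Newton directions and gradients remains with polynomial parameters.

**Theorem 3.** *Let $\kappa>1$, $\epsilon\in(0,1)$, $D\ge2$ and $d\ge CmT^3\kappa^5D^2/\epsilon^2$. Consider a randomized center whose points and output have norm at most $D$. There is an $f\in\mathcal G_\kappa$ with $\|w^*\|\le2$ and $L\le C\kappa^{7/2}\sqrt T/\epsilon$ such that, with probability at least $0.9$,*

$$\operatorname{err}(\hat w)\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2T}-\epsilon .$$

**Remark 3.** The first term is exactly the worst-case rate of gradient descent with exact line search [5].

## 4 COMRADE Resists Byzantine Workers up to a Right Angle

Now $\alpha m$ workers are Byzantine and send arbitrary vectors. We take $0\le\alpha\le\beta<1/2$, with $\alpha m$ and $\beta m$ integers. Honest workers send $\mathcal Q(p(w_t))$, where $\mathcal Q$ is a deterministic *$\rho$-approximate compressor*: $\|\mathcal Q(v)-v\|^2\le(1-\rho)\|v\|^2$ for all $v$. Define angles in $[0,\pi/2]$ by

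$$\sin\theta=\frac{\kappa-1}{\kappa+1},\qquad\sin\phi=\sqrt{1-\rho},\qquad\sin\chi=\min\Big\{1,\frac{\alpha}{1-\alpha-\beta}\Big\}.$$

**Theorem 4.** *Let $\kappa>1$.*

*(a) Suppose $\theta+\phi+\chi<\pi/2$. Put $\xi=\cos(\theta+\phi+\chi)/\cos\theta$ and $\gamma=\xi/(2\kappa)$. For every $f\in\mathcal F_\kappa$, every such compressor and every attack,*

$$\operatorname{err}(w_T)\le\Big(1-\frac{\rho(1-2\alpha-\beta)\xi^2}{4\kappa^2}\Big)^T.$$

*(b) Suppose $\theta+\phi+\chi\ge\pi/2$. For every $\gamma>0$ there are an $f\in\mathcal F_\kappa$ on $\mathbb R^2$, a $\rho$-approximate compressor and an attack for which $\|w_t\|\to\infty$.*

**Remark 4.** Without compression, the condition in (a) is $\frac{\alpha}{1-\alpha-\beta}<\frac{2\sqrt\kappa}{\kappa+1}$. Without Byzantine workers, it is $1-\rho<\frac{4\kappa}{(\kappa+1)^2}$. The local analysis in [1] needs $\alpha\sqrt{\kappa_t}$ and $(1-\rho)\kappa_t$ to be small, where $\kappa_t\le\kappa$ is the condition number at $w_t$. Both scalings are thus necessary for a global guarantee on COMRADE that is independent of $L$. The theorem makes no claim about other filters.

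## 5 Newton Directions Can Barely Be Compressed

The top-$k$ operator keeps the $k$ coordinates of largest magnitude, and is $\rho$-approximate with $\rho=k/d$. Let $\nu=1-k/d$ be the fraction dropped. Gradient descent with top-$k$ gradients converges linearly for every $k\ge1$. With Newton directions and honest workers, Theorem 4 gives convergence when $\nu<4\kappa/(\kappa+1)^2$. Just beyond that level, every deterministic center fails.

**Theorem 5.** *Suppose $\nu>4\kappa/(\kappa-1)^2$, so that $\eta=\frac12\big(\sqrt{\nu/(1+\nu)}-\cos\theta\big)$ is positive. Let all workers be honest and reply with $\operatorname{top}_k(p(w))$. If*

$$2(mT+1)<e^{\eta^2\nu d/2},$$

*then for every deterministic center there is an $f\in\mathcal F_\kappa$ with $\operatorname{err}(\hat w)\ge7/8$.*

**Remark 5.** The two thresholds on $\nu$ differ by a factor $1+O(1/\kappa)$. As in [1], the workers keep no memory between rounds, so error feedback is outside this model.

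## 6 Conclusion and Future Work

In the worst case, replacing gradients by Newton directions raises the dependence on the condition number from $\sqrt\kappa$ to $\kappa^2$. Among all ways of using these messages, the damped COMRADE update is asymptotically optimal. One gap remains. When $L$ and $d$ are polynomially bounded, our results place the dependence between $\kappa$ and $\kappa^2$, and we do not know the correct exponent.

## Appendix A: Analysis of Section 3

### A.1 Three tools

**Lemma 1 (Extension).** *Let $V$ be a subspace of $\mathbb R^N$. Let $H:V\to\mathbb R^N$ be linear, with $\langle Hv,v'\rangle=\langle v,Hv'\rangle$ on $V$. Suppose that*

$$B(v):=(\kappa+1)\langle Hv,v\rangle-\|Hv\|^2-\kappa\|v\|^2>0$$

*for all nonzero $v\in V$. Then $H$ extends to a symmetric matrix with spectrum in $(1,\kappa)$.*

*Proof.* The map $S=H-\frac{\kappa+1}2I$ satisfies $\|Sv\|^2=(\frac{\kappa-1}2)^2\|v\|^2-B(v)$, so $\|S\|<\frac{\kappa-1}2$. Krein's theorem [10] states that a bounded symmetric operator defined on a subspace has a self-adjoint extension of the same norm. Apply it to $S$. ∎

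Call a function *regular* if it is smooth and has bounded third derivatives.

**Lemma 2 (Patching).** *(a) Let $F_{\rm in},F_{\rm out}$ be regular, with Hessian spectra in $[\mu,\mu']$. Suppose their values and gradients agree on an affine subspace $V$. Let $R>0$ and $\Lambda\ge e$. Then some pointwise convex combination $F$ of the two has the following properties.*

- *It equals $F_{\rm in}$ where $\operatorname{dist}(\cdot,V)\le R$, and $F_{\rm out}$ where $\operatorname{dist}(\cdot,V)\ge\Lambda R$.*
- *It is regular, and its Hessian spectra lie within $C(\mu'-\mu)/\log\Lambda$ of $[\mu,\mu']$.*

*(b) Let $Q$ be a quadratic, let $w_i$ be uniformly separated points, and let $H_i$ be symmetric matrices. Suppose the spectra of $\nabla^2Q$ and of all $H_i$ lie in a compact subset of $(\mu,\mu')$. Then $Q$ is a uniform limit of regular functions $F$ with Hessian spectra in $[\mu,\mu']$ and*

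$$F(w_i)=Q(w_i),\qquad\nabla F(w_i)=\nabla Q(w_i),\qquad\nabla^2F(w_i)=H_i .$$

*Proof.* (a) Fix a smooth $\psi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$r=\operatorname{dist}(\cdot,V),\qquad\psi=\psi_0\Big(\frac{\log(r/R)}{\log\Lambda}\Big),\qquad G=F_{\rm in}-F_{\rm out},\qquad F=F_{\rm out}+\psi G .$$

Then $\|\nabla\psi\|\le C/(r\log\Lambda)$ and $\|\nabla^2\psi\|\le C/(r^2\log\Lambda)$. Taylor expansion from the nearest point of $V$ gives $\|\nabla G\|\le(\mu'-\mu)r$ and $|G|\le(\mu'-\mu)r^2$. The spectral bound follows from

$$\nabla^2F=\psi\nabla^2F_{\rm in}+(1-\psi)\nabla^2F_{\rm out}+\nabla\psi\nabla G^\top+\nabla G\nabla\psi^\top+G\nabla^2\psi .$$

On $\{R\le r\le\Lambda R\}$, both $G$ and $\psi$ are bounded together with three derivatives, so $F$ is regular.

(b) Apply (a) at each $V=\{w_i\}$, with $F_{\rm out}=Q$ and $F_{\rm in}=Q+\frac12(w-w_i)^\top(H_i-\nabla^2Q)(w-w_i)$. Fix $\Lambda$ large and let $R\to0$. The modified balls are eventually disjoint. ∎

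The third tool adapts the resisting oracle of [11] and the random rotation argument of [12]. Let $N>T$, and let $V_t\subset\mathbb R^N$ be the span of the first $t$ coordinate vectors. A matrix $U\in\mathbb R^{d\times N}$ with orthonormal columns $U_1,\dots,U_N$ is hidden from a player. In round $t\le T$ the player names $m$ points, learns $U^\top w$ for each of them, and then learns $U_t$. In round $T+1$ the player names one last point.

**Lemma 3 (Hiding).** *(a) Suppose the player is deterministic and $d\ge mT+1+N$. For some $U$, every point $w$ named in any round $t$ satisfies $U^\top w\in V_{t-1}$.*

*(b) Suppose $U$ is uniformly random, $\sigma\in(0,1)$ and $d\ge CmTN/\sigma^2$. With probability at least $0.95$, every point $w$ named in any round $t$ satisfies $\operatorname{dist}(U^\top w,V_{t-1})\le\sigma\|w\|$.*

*Proof.* (a) Choose $U_t$ after the points of round $t$ are named, orthogonal to all points and columns so far. Choose the remaining columns in the same way at the end.

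(b) Process the points one at a time. Let $S$ be the span of the points processed and the columns disclosed so far, and let $W$ be the span of the undisclosed columns. We track $\lambda=\|P_WP_SP_W\|\in[0,1]$, where $P$ denotes orthogonal projection.

Disclosing a column $u$ does not increase $\lambda$. Indeed, let $W'=W\cap u^\perp$. For $s\in S$ and $c\in\mathbb R$,

$$\|P_{W'}(s+cu)\|^2=\|P_Ws\|^2-\langle s,u\rangle^2\le\lambda(\|s\|^2-\langle s,u\rangle^2)\le\lambda\|s+cu\|^2 .$$

A new point adds at most one unit vector $v\perp S$, and increases $\lambda$ by at most $\|P_Wv\|^2$. Orthogonal maps that fix $S$ pointwise leave the history unchanged, so they preserve the conditional law of $U$. The conditional mean of $\|P_Wv\|^2$ is therefore at most $N/(d-\dim S)$.

The sum of all increases thus has mean at most $(mT+1)N/(d-mT-T)$. By Markov's inequality, $\lambda\le\sigma^2$ throughout with probability at least $0.95$. Finally, $\operatorname{dist}(U^\top w,V_{t-1})=\|P_Ww\|$ during round $t$. ∎

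### A.2 A chain of quadratics

**Lemma 4.** *Let $\kappa\ge\kappa_0$ and $N=T+1$. Define $q>0$ by $1-q^2=(4+C\kappa^{-1/6})/\kappa^2$. There are a vector $b\in\mathbb R^N$ and symmetric matrices $A,H_0,\dots,H_{T-1}$ with spectra in $(1,\kappa)$ such that:*

1. *$H_tv=Av$ for all $v\in V_t$;*
2. *$z_t:=H_t^{-1}b$ belongs to $V_{t+1}$;*
3. *the quadratic $Q(y)=\frac12y^\top Ay-b^\top y$ satisfies $\min_{V_T}Q=(1-q^{2T})\min Q$, and $\min Q<0$.*

*Proof.* We work first in the complex-valued space $L^2[-\pi,\pi]$, with normalized measure and real inner product $\operatorname{Re}\int u\bar v$. Put $\delta=\kappa^{-1/6}$. Let $a(\omega)$ be the number $\kappa^{3/2}|\omega|$ clipped to the interval $[1+\delta,(1-\delta)\kappa]$. Define

$$u_j=a^{-1/2}e^{ij\omega},\qquad y^*=\sum_{j\ge0}q^ju_j,\qquad r_t=a\sum_{j\ge t}q^{j-t}u_j,\qquad V_t=\operatorname{span}_{\mathbb R}(u_0,\dots,u_{t-1}).$$

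The $u_j$ are orthonormal for $\langle\cdot,a\,\cdot\rangle$. Hence $r_t\perp V_t$ and $\langle r_t,u_t\rangle=1$. It follows that the map

$$H_t(v+su_t)=av+\frac{2s}{\kappa}\,r_t\qquad(v\in V_t,\ s\in\mathbb R)$$

is symmetric on $V_{t+1}$. We show that its form $B$ from Lemma 1 is positive definite. Expanding gives

$$B(v+su_t)=\int(a-1)(\kappa-a)|v|^2-2s\langle v,h\rangle+s^2B(u_t),\qquad h=\frac2\kappa ar_t+\kappa u_t .$$

We have $(a-1)(\kappa-a)\ge\delta^2\kappa a/2$. After completing the square, it suffices to prove

$$B(u_t)>\frac{2}{\delta^2\kappa}\int\frac{|h|^2}{a}. \tag{3}$$

Let $\Pi(\omega)=|1-qe^{i\omega}|^{-2}$, so that $|r_t|^2=a\Pi$ and $|u_t|^2=1/a$. The following estimates are uniform over $4/\kappa^2\le1-q^2\le3/4$. We have $\int\Pi=1/(1-q^2)$ and $\Pi\le5/\omega^2$. Splitting the integrals at the points where the clipping starts gives

$$\int\frac1a\le\frac1{(1-\delta)\kappa}+O(\kappa^{-3/2}\log\kappa),\qquad\int\frac1{a^2}=O(\kappa^{-3/2}),$$

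$$\int a\Pi\le\frac{1+\delta}{1-q^2}+O(\kappa^{3/2}\log\kappa),\qquad\int a^2\Pi\le\frac4{1-q^2}+5\int\min\Big\{\kappa^3,\frac{\kappa^2}{\omega^2}\Big\}=O(\kappa^{5/2}).$$

The left side of (3) is therefore

$$\frac{2(\kappa+1)}\kappa-\frac4{\kappa^2}\int a\Pi-\kappa\int\frac1a\ \ge\ 1-\frac{4}{\kappa^2(1-q^2)}-O(\delta).$$

The right side is at most

$$\frac4{\delta^2\kappa}\Big(\frac4{\kappa^2}\int a^2\Pi+\kappa^2\int\frac1{a^2}\Big)=O(\delta^{-2}\kappa^{-1/2})=O(\delta).$$

So (3) holds whenever $1-4/(\kappa^2(1-q^2))>C_1\delta$. Our choice of $q$ satisfies this with $C=6C_1$ and $\kappa_0$ large.

Now let $P$ be the orthogonal projection onto $E=V_T+\mathbb Ry^*$. Identify $E$ with $\mathbb R^{T+1}$ through an orthonormal basis adapted to the subspaces $V_t$. Put $A=Pa|_E$ and $b=Ay^*$. Replacing $H_t$ by $PH_t$ preserves symmetry and does not decrease $B$, so Lemma 1 extends it to $E$. This gives property 1. Property 2 follows from

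$$H_t\Big(\sum_{j<t}q^ju_j+\frac\kappa2q^tu_t\Big)=P(ay^*)=b .$$

Finally, $Q(y)-\min Q=\frac12\langle y-y^*,a(y-y^*)\rangle$. This equals $\frac1{2(1-q^2)}$ at $y=0$, and its minimum on $V_T$ is $\frac{q^{2T}}{2(1-q^2)}$. Property 3 follows. ∎

### A.3 Proof of Theorem 1

**Upper bound.** For $\gamma=2/(\kappa+1)$, smoothness and (1) give

$$f(w-\gamma p)\le f(w)-\gamma\langle g,p\rangle+\frac{\kappa\gamma^2}2\|p\|^2\le f(w)-\frac{2\|g\|^2}{(\kappa+1)^2}.$$

Strong convexity gives $\|g\|^2\ge2(f(w)-f^*)$, which proves (a).

**The hard function.** Take the objects of Lemma 4, and put $H_T=A$ and $y^*=A^{-1}b$. For a matrix $U$ as in Lemma 3, write $y=U^\top w$ and define

$$f_t(w)=\tfrac12y^\top H_ty-b^\top y+\|w-Uy\|^2,\qquad d_t(w)=\operatorname{dist}(y,V_t).$$

By property 1, $f_t$ and $f_T$ have the same values and gradients on the subspace $\{d_t=0\}$. By property 2, the Newton direction of $f_t$ is $w-Uz_t$ for $t<T$.

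Fix $R>0$ and set $F_T=f_T$. For $t=T-1,\dots,0$, obtain $F_t$ from Lemma 2(a) with $F_{\rm in}=f_t$, $F_{\rm out}=F_{t+1}$ and $V=\{d_t=0\}$. The lemma applies because $F_{t+1}=f_{t+1}$ near $\{d_{t+1}=0\}\supset V$.

To handle very long queries, apply Lemma 2(a) once more with $V=\{0\}$, $F_{\rm in}=F_0$, $F_{\rm out}=f_0$ and inner radius $1/(\Lambda R)$. Call the result $f$.

The Hessian spectra of $f_0,\dots,f_T$ lie in a compact subset of $(1,\kappa)$. We can therefore fix $\Lambda$, independently of $d$, $U$ and $R$, so that $f\in\mathcal F_\kappa$. Put $d_{-1}(w)=1/\|w\|$, $f_{-1}=f_0$ and $z_{-1}=z_0$. The construction has two properties.

- **(P1)** Suppose none of $d_{-1}(w),\dots,d_{T-1}(w)$ lies in $[R,\Lambda R]$, and $k\le T-1$ is the least index with $d_k(w)<R$. Then $f=f_k$ near $w$, so $p(w)=w-Uz_k$.
- **(P2)** If $\|w\|\le1/(\Lambda R)$, then $|f(w)-f_T(w)|\le\kappa\Lambda^2R^2$.

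We next bound the error of an output $\hat w$. If $\|\hat w\|\ge2\|b\|$, strong convexity gives $f(\hat w)\ge0=f(0)$, so $\operatorname{err}(\hat w)\ge1$. Suppose instead that $\|\hat w\|<2\|b\|$ and $d_T(\hat w)\le R$. As $R\to0$, uniformly in $d$ and $U$, (P2) gives

$$f(\hat w)\ge\min_{V_T}Q-o(1),\qquad f^*\le f(Uy^*)\le\min Q+o(1).$$

By property 3,

$$\operatorname{err}(\hat w)=1-f(\hat w)/f^*\ge q^{2T}-o(1).$$

After enlarging $C$, this gives (2) for all $R$ below some $R_0(\kappa,T)\le1/(2\|b\|)$.

**Deterministic centers.** The player of Lemma 3 simulates the center. In round $t$ it answers $w$ with $w-Uz_k$, where $k\ge0$ is the least index with $d_k(w)=0$, capped at $t-1$. This answer uses only $U^\top w$ and $U_1,\dots,U_t$.

Take $U$ from Lemma 3(a). Then the cap is never needed, and $d_T(\hat w)=0$. Choose $R<R_0$ so that $\Lambda R$ is below every nonzero value $d_s(w)$, $s\ge-1$, at the queried points. By (P1), the simulated answers are the Newton directions of $f$. This proves (b).

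**Randomized centers.** Fix $J$ values of $R$ below $R_0$ whose intervals $[R,\Lambda R]$ are disjoint, where $J=20mT(T+1)^{mT+1}$. Draw $R$ uniformly from these values, and draw $U$ uniformly and independently. The player now answers using the least $k\ge-1$ with $d_k(w)<R$, again capped at $t-1$.

Fix $U$ and the center's random seed. The simulated run depends on $R$ only through its sequence of indices $k$, which has at most $(T+1)^{mT}$ possible values. Across all these runs, at most $J/20$ numbers $d_s(w)$ with $-1\le s<T$ occur at queried points. Hence, with probability at least $0.95$, none lies in $[R,\Lambda R]$.

Apply Lemma 3(b) with $\sigma$ below all $J$ values of $R^2$. With probability at least $0.95$, each point of each round $t\le T+1$ satisfies either $\|w\|>1/R$ or $d_{t-1}(w)<R$.

On both events the cap is never needed, and by (P1) the simulated run is the true run on $f$. Thus (2) holds with probability at least $0.9$. Averaging over $(U,R)$ yields one fixed $f$, which proves (c).

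For Remark 1, the value and the Newton decrement of $f_k$ at $w$ depend only on $k$, $U^\top w$ and $\|w\|$. The player can supply them in both simulations. ∎

### A.4 Proof of Theorem 2

**Step 1: Hessians of linear models in the plane.** For $k=1,\dots,K$, let

$$x_k=\sqrt{2(\kappa-1)/K}\;e^{i(\vartheta_0+\pi k/K)},\qquad\text{so that}\quad\sum_kx_kx_k^\top=(\kappa-1)I .$$

Call $h\in\mathbb C$ *admissible* if $c=\cos\arg h$ is positive and $2/c\le|h|\le\kappa c^2/216$. We claim that if $h$ is admissible and $K$ is large enough, then for every $\vartheta_0$ and every $p\in\mathbb C$ there are $D_k\in(0,1)$ with

$$\Big(I+\sum_kD_kx_kx_k^\top\Big)p=hp. \tag{4}$$

For $p\ne0$, put $\vartheta_k=\arg(x_k/p)$. Equation (4) then reads

$$\frac2K\sum_kD_k\cos\vartheta_k\,e^{i\vartheta_k}=\frac{h-1}{\kappa-1}.$$

As $D$ ranges over $[0,1]^K$, the left side fills a convex polygon. As $K\to\infty$, these polygons converge, uniformly in $\vartheta_0$ and $p$, to the convex set

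$$Z=\Big\{\frac2\pi\int_{-\pi/2}^{\pi/2}D(\vartheta)\cos\vartheta\,e^{i\vartheta}\,d\vartheta:\ 0\le D\le1\Big\}.$$

Indicators of end intervals of length $s\le\pi/2$ show that $Z$ contains $\frac1\pi(s-\frac12\sin2s\pm i\sin^2s)$. The real part runs from $0$ to $\frac12$ and is at most $2s^3/(3\pi)$. The imaginary part has modulus at least $4s^2/\pi^3$. So $X+iY$ is interior to $Z$ whenever $0<X<\frac12$ and $|Y|\le X^{2/3}/3$.

For admissible $h$ we have $2\le\operatorname{Re}h\le\kappa/216$ and

$$|h|\le\tfrac16\kappa^{1/3}(\operatorname{Re}h)^{2/3}\le\tfrac13(\kappa-1)^{1/3}(\operatorname{Re}h-1)^{2/3}.$$

Thus $(h-1)/(\kappa-1)$ is interior to $Z$, and hence to the polygons for large $K$. Interior points are attained with $D\in(0,1)^K$, which proves the claim.

**Step 2: a slow linear field.** Put $\delta=C/\kappa^2$, and for $|z|\ge1$ let

$$M(z)=\frac\kappa{48}\Big[1+\delta-z+\delta^{1/6}(1+\delta-1/z)^{5/6}\Big],$$

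with the principal branch. We have $M(1)>0$, and $M(1+7\delta)<0$ because $8^{5/6}<6$. So $M$ has a zero $z_0\in(1,1+7\delta)$.

For $|z|=1$ put $u=1+\delta-z$. Then $\delta\le|u|\le3$ and $\operatorname{Re}u\ge|u|^2/3$, and the bracket equals $u+\delta^{1/6}\bar u^{5/6}$. Its second term has argument of modulus at most $5\pi/12$, and makes an angle of at most $11\pi/12$ with the first. Since $\sin(\pi/12)>1/4$,

$$\frac{\kappa|u|}{192}\le|M|\le\frac{\kappa|u|}{24},\qquad c:=\cos\arg M\ge\frac{|u|}6+\frac18\Big(\frac\delta{|u|}\Big)^{1/6}.$$

These bounds give $4|M|\le\kappa c$. For large $C$ they also give $\kappa c^3\ge432$ and $\kappa|M|c^2\ge432$. Hence the intervals $[2,\kappa/2]$ and $[2|M|/c,\ \kappa|M|c^2/216]$ intersect. For any $a$ in their intersection, $a/M(z)$ is admissible.

Let $P$ be a real polynomial of degree at most $T$ with $P(0)=1$. The function $z^{-T}P(M(z))$ is analytic on $|z|\ge1$, including at infinity, and equals $z_0^{-T}$ at $z_0$. If $\mu$ is the Poisson measure of $z_0$ on the unit circle, Cauchy–Schwarz gives

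$$\int|P(M)|^2\,d\mu\ge z_0^{-2T}>(1-14\delta)^T. \tag{5}$$

By Carathéodory's theorem, we may replace $\mu$ by a probability measure with at most $(T+1)^2$ atoms and the same integrals of $\operatorname{Re}(M^j\bar M^k)$ for $j,k\le T$. Let $\mu_l,M_l,a_l$ be the mass and the values of $M$ and $a$ at atom $l$.

**Step 3: the instance.** Use one complex coordinate for each atom, and put

$$y_l^*=\sqrt{\mu_l/a_l},\qquad Q(y)=\frac12\sum_la_l|y_l-y_l^*|^2,\qquad\mathbf M=\operatorname{diag}(M_l).$$

Let $V_t$ be the real span of $\mathbf My^*,\dots,\mathbf M^ty^*$. By (5), $Q(y)\ge z_0^{-2T}Q(0)$ on $V_T$. Since $\mathbf M$ is invertible, (5) also shows that $\dim V_t=t$ for $t\le T$.

Simulate the center by answering $w$ with $w-Uy+U\mathbf M(y-y^*)$, where $y=U^\top w$. If $y\in V_{t-1}$, then $\mathbf M(y-y^*)\in V_t$. So Lemma 3(a), in a basis adapted to the $V_t$, gives a $U$ with $U^\top\hat w\in V_T$.

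It remains to realize these answers. In block $l$, the function $Q$ is the sum of $\frac12|y_l|^2$, an affine term, and the losses

$$\frac{a_l-1}{2(\kappa-1)}\langle x_k,y_l\rangle^2,\qquad k=1,\dots,K .$$

Choose $\vartheta_0$ so that distinct queried values of $y_l$ have distinct inner products with every $x_k$. For each queried $y_l$, solve (4) with $h=a_l/M_l$ and $p=M_l(y_l-y_l^*)$. Here $hp$ is the gradient of $Q$ in block $l$.

Apply Lemma 2(b) in one dimension, with the interval $(0,1)$, to give the $k$th loss second derivative $D_k$ at each queried $\langle x_k,y_l\rangle$. Adding $\frac12\|w-Uy\|^2$ produces an $f\in\mathcal G_\kappa$ whose Newton directions are the simulated answers. The modification changes function values by an arbitrarily small amount, so (5) gives $\operatorname{err}(\hat w)\ge(1-14\delta)^T$. ∎

### A.5 Proof of Theorem 3

We use a tridiagonal chain as in [3], flattened near zero as in [6, 12]. Our addition is a second, concave family of links. It lets a chain of condition number about $\kappa^2$ fit inside $\mathcal G_\kappa$.

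Put

$$N=T+1,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad c=\frac{\kappa-1}{4\kappa},\qquad\tau=\frac{\epsilon}{16\kappa^2\sqrt N}.$$

Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$, with $\varphi''(s)$ equal to $|s|/\tau-1$ clipped to $[0,1]$. Then $\varphi$ vanishes on $[-\tau,\tau]$. The function $\psi(s)=s^2/2-\varphi(s)$ is convex, with $0\le\psi(s)\le2\tau|s|$. Let

$$F(y)=\tfrac12\|y\|^2-y_1+c\sum_{j=1}^T\big[\kappa\varphi(y_j-y_{j+1})-\varphi(y_j+y_{j+1})\big].$$

**Membership in $\mathcal G_\kappa$.** Let $\Sigma_\pm=\sum_{j\le T}(e_j\pm e_{j+1})(e_j\pm e_{j+1})^\top$ and $G=I-c\Sigma_+$. Since $\Sigma_++\Sigma_-\preceq4I$,

$$I/\kappa\preceq G\preceq\nabla^2F\preceq I+\kappa c\Sigma_-\preceq\kappa G .$$

Write $G=\Gamma^\top\Gamma$ with $\Gamma$ upper triangular. Then $\Gamma V_t=V_t$ and $\|\Gamma^{-1}\|\le\sqrt\kappa$. With $y=\Gamma^{-1}U^\top w$, set

$$f(w)=F(y)+\tfrac12\|w-UU^\top w\|^2=\tfrac12\|w\|^2-y_1+c\sum_j\big[\kappa\varphi(y_j-y_{j+1})+\psi(y_j+y_{j+1})\big].$$

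Thus $f\in\mathcal G_\kappa$. Each $\varphi''(y_j\pm y_{j+1})$ is $\sqrt{2\kappa}/\tau$-Lipschitz in $w$, and $\kappa c\Sigma_-+c\Sigma_+\preceq\kappa G$. Hence $L\le\kappa\sqrt{2\kappa}/\tau$.

**One coordinate per round.** Suppose $|y_j|<\tau/2$ for all $j\ge t$. Near $y$, the function $F$ is then a function of $y_1,\dots,y_t$ plus $\frac12\sum_{j>t}y_j^2$, so its full Newton step lands in $V_t$. By affine invariance, $p(w)=w-Uz$ for a vector $z\in V_t$ determined by $U^\top w$. The player of Lemma 3 can give this answer in round $t$.

Apply Lemma 3(b) with $\sigma=\tau/(4\sqrt\kappa D)$. With probability at least $0.95$, the hypothesis on $y$ holds in every round, and the output satisfies $|\hat y_N|<\tau/2$.

**The error.** Replacing $\varphi(s)$ by $s^2/2$ turns $F$ into $Q(y)=\frac12y^\top Ay-y_1$. The matrix $(1-q^2)A$ is tridiagonal, with diagonal $(1,1+q^2,\dots,1+q^2,1)$ and off-diagonal entries $-q$. Multiplying out shows that $(A^{-1})_{ij}=q^{|i-j|}$. So $Q$ has minimizer $y_j^*=q^{j-1}$ and minimum $-\frac12$, and Cauchy–Schwarz gives

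$$Q(y)+\tfrac12\ge\tfrac12(y_N-q^T)^2 .$$

On the ball $\|y\|\le2\kappa$ we have $|F-Q|\le\kappa\tau\sqrt N\|y\|\le\epsilon/8$. This ball contains $y^*$. It also contains $\{F\le0\}$, because $F(y)\ge\|y\|^2/(2\kappa)-\|y\|$. Hence $f(0)-f^*\le\frac12+\frac\epsilon8$, which gives $\|w^*\|\le2$.

If $F(\hat y)\ge0$, then $\operatorname{err}(\hat w)\ge1$. Otherwise

$$f(\hat w)-f^*\ge F(\hat y)-F(y^*)\ge\tfrac12q^{2T}-\tfrac{3\epsilon}8 .$$

Dividing by $f(0)-f^*$ gives $\operatorname{err}(\hat w)\ge q^{2T}-\epsilon$. Averaging over $U$ yields one fixed $f$. ∎

## Appendix B: Analysis of Section 4

Note that $\cos\theta=2\sqrt\kappa/(\kappa+1)$. In this appendix and the next we modify the quadratic $Q(w)=\frac{\sqrt\kappa}2\|w-w^\circ\|^2$. Write $\Delta=w-w^\circ$. Lemma 1 with $V=\mathbb Rp$ gives a symmetric $H$ with spectrum in $(1,\kappa)$ and $Hp=\nabla Q(w)$, provided that

$$2\langle\Delta,p\rangle>(\|\Delta\|^2+\|p\|^2)\cos\theta. \tag{6}$$

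**Proof of Theorem 4.** (a) We may assume $g\neq0$. Let $v=\mathcal Q(p)$ be the honest message. Since $\beta\ge\alpha$, every retained message has norm at most $\|v\|$, and at least $(1-\alpha-\beta)m$ of them equal $v$. Hence

$$\hat p=\frac{(1-\alpha-\beta)v+\alpha v'}{1-\beta}\qquad\text{for some }v'\text{ with }\|v'\|\le\|v\|. \tag{7}$$

It follows that $\angle(\hat p,v)\le\chi$. The compressor gives $\angle(v,p)\le\phi$, and (1) gives $\vartheta:=\angle(p,g)\le\theta$. The ratio $r=\|\hat p\|/\|p\|$ satisfies $\frac\rho2(1-2\alpha-\beta)\le r\le2$.

The function $\cos(\vartheta+\phi+\chi)/\cos\vartheta$ is nonincreasing in $\vartheta$, so $\langle g,\hat p\rangle\ge\xi r\langle g,p\rangle$. Using $\langle g,p\rangle\ge\max\{\|p\|^2,\|g\|^2/\kappa\}$, we obtain

$$f(w)-f(w-\gamma\hat p)\ge\gamma r\langle g,p\rangle\Big(\xi-\frac{\kappa\gamma r}2\Big)\ge\frac{\xi^2r}{4\kappa^2}\|g\|^2\ge\frac{\xi^2r}{2\kappa^2}(f(w)-f^*).$$

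(b) Work in $\mathbb C$, with $w^\circ=1$. Choose $\phi_0\in[0,\phi]$ and $\chi_0\in[0,\chi]$ with $\theta+\phi_0+\chi_0=\pi/2$. Both are below $\pi/2$.

Let $\mathcal Q$ be multiplication by $\cos\phi_0\,e^{i\phi_0}$. This number is at distance $\sin\phi_0$ from $1$, so $\mathcal Q$ is $\rho$-approximate. For the same reason there is a $\lambda\in\mathbb C$ with $|\lambda|\le1$ and

$$1+\frac{\alpha\lambda}{1-\alpha-\beta}=\cos\chi_0\,e^{i\chi_0}.$$

For $s\in(0,1)$, prescribe the Newton direction $p=e^{is\theta}\Delta$ at each iterate. It satisfies (6). Let the Byzantine workers send $s\lambda v$. Their messages are shorter than $v$, so all are retained.

By (7), $\Delta_{t+1}=(1-\gamma\zeta_s)\Delta_t$, where $\zeta_s$ tends to a nonzero purely imaginary number as $s\to1$. Fix $s$ with $|1-\gamma\zeta_s|>1$. The iterates then diverge geometrically and are uniformly separated. The required Hessians can be taken to be rotations of a single matrix, so Lemma 2(b) realizes all of them with one $f\in\mathcal F_\kappa$. ∎

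## Appendix C: Analysis of Section 5

**Proof of Theorem 5.** Put $h=d-k$ and $c=\sqrt{\nu/(1+\nu)}$, so that $c-\eta=\cos\theta+\eta$. We will choose $w^\circ\in\{\pm1\}^h\times\{0\}^k$. For a query $w$, let $r^2=\|w\|^2+h$ and prescribe $p$ as follows.

- If $\|w\|\ge cr$, take $p=rw/\|w\|$.
- Otherwise take $p=\frac r{\sqrt d}(u-sw^\circ)$. Here $u\in\{0\}^h\times\{\pm1\}^k$ is chosen from $w$ so that $u_jw_j\ge0$ for all $j$, and $s\in(0,1)$ is fixed below.

In both cases $\operatorname{top}_k(p)$ depends on neither $w^\circ$ nor $s$. The center's $mT$ queries and its output are therefore determined before we choose them.

For a uniformly random $w^\circ$, Hoeffding's inequality shows that any fixed point $w$ violates

$$|\langle w,w^\circ\rangle|\le\eta\|w\|\sqrt h \tag{8}$$

with probability at most $2e^{-\eta^2h/2}$. By a union bound, we can fix $w^\circ$ so that (8) holds at every query and at the output.

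We check (6), first with $s=1$. Then $\|p\|=r$, and (8) gives $\|\Delta\|^2\le(1+\eta)r^2$. In the first case,

$$\langle\Delta,p\rangle\ge r(\|w\|-\eta\sqrt h)\ge(c-\eta)r^2 .$$

In the second case $h>(1-c^2)r^2$ and $\nu(1-c^2)=c^2$, so

$$\langle\Delta,p\rangle\ge r\sqrt\nu\,(\sqrt h-\eta\|w\|)\ge(c-\eta)r^2 .$$

In either case $2\langle\Delta,p\rangle\ge2(\cos\theta+\eta)r^2>(2+\eta)r^2\cos\theta$, which gives (6). The inequality is strict and there are finitely many queries, so it persists for some $s<1$.

Lemma 2(b) now gives an $f\in\mathcal F_\kappa$, arbitrarily close to $Q$, with these Newton directions at the queries. By (8),

$$\frac{Q(\hat w)}{Q(0)}=\frac{\|\hat w-w^\circ\|^2}{h}\ge1-\eta^2>\frac78 .$$

Hence $\operatorname{err}(\hat w)\ge7/8$ once $f$ is close enough to $Q$. ∎
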